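# Linear convergence of a BFGS method with sampled secant pairs at non-degenerate partly smooth minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse a BFGS method for minimizing a weakly convex function $f:\mathbb R^n\to\mathbb R$ with bounded level sets. Each iteration takes one step, evaluates one subgradient and applies the BFGS formula. No quadratic subproblem is solved, no update is skipped, and the matrices are not kept bounded. The method borrows two devices from adaptive gradient sampling: a non-monotone line search keeps $s^{\mathrm T}y$ above a decreasing floor, and at regular intervals $n$ steps are taken along sampled conjugate directions.

For suitable parameters, we prove local linear convergence at every non-degenerate partly smooth minimizer with quadratic growth. If $y$ is shifted by a multiple of $s$, accuracy $\epsilon$ requires $O(n\log(2n)\log(1/\epsilon))$ subgradients, with a constant depending only on Lipschitz, growth and curvature bounds. Linear convergence needs no shift if $f$ is strongly convex, or convex with a sharp minimizer. The inverse Hessian approximations are shown to degenerate precisely in the non-smooth directions. A safeguarded variant, which needs only a weak convexity constant, has only stationary cluster points from any starting point, and converges linearly whenever one of them is such a minimizer.

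**Keywords:** non-smooth optimization; non-convex optimization; BFGS; gradient sampling; partial smoothness; linear convergence

**AMS Subject Classifications:** 49J52; 65K05; 90C26; 90C53

## 1. Introduction

The adaptive gradient sampling (AGS) algorithm of Curtis and Que [3] brings second-order information into the gradient sampling method of Burke, Lewis and Overton [1]. It rebuilds a BFGS matrix from secant pairs $(s,y)$ along sampled directions. A pair is used only if $s^{\mathrm T}y$ is at least, and $\|y\|^2$ at most, a multiple of the squared sampling radius. These tests give the uniform eigenvalue bounds assumed in the convergence analysis.

This paper concerns what such matrices achieve when they are allowed to degenerate. Three observations motivate the question.

1. Once the radius is small, the test on $\|y\|$ rejects the pairs that cross a kink. No theory is given in [3] for the variant without the tests, and no rate for either variant.
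2. Lewis and Overton [15] observed that BFGS, with no subproblem at all, typically converges linearly to partly smooth minimizers. They also observed that its inverse Hessian approximations vanish in the non-smooth directions only. We know of no proof of either property, on this class of functions, for any BFGS method.
3. For the typical non-convex non-smooth minimizer, the best first-order oracle bound that we know of is the nearly linear $O(\log^3(1/\epsilon))$ of Davis and Jiang [6].

We discard the upper test on $\|y\|$, enforce the lower test by the line search, and take the sampled directions to be conjugate. The resulting method has both properties in (2) and a linear rate in the setting of (3), provided that $f$ is weakly convex and the minimizer is non-degenerate and partly smooth with quadratic growth. With suitable parameters and a start near the minimizer, the numbers of subgradients per halving of the error bound are as follows.

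| Objective and minimizer | Secant pairs | Subgradients per halving |
|---|---|---|
| weakly convex, partly smooth | shifted | $C\,n\log(2n)$ |
| strongly convex, partly smooth | unmodified | $C\,n^2\log^2(2n)$ |
| convex, sharp with condition number $\kappa$ | unmodified | $O(n\log(2n\kappa))$ |
| any norm, from any starting point | unmodified | $O(n\log(2n))$ |

Here $C$ depends only on Lipschitz, growth and curvature bounds, and the constants in $O(\cdot)$ are absolute. We make no claim about BFGS with the usual Armijo–Wolfe line search and no sampled steps.

Section 2 describes the algorithm, and Section 3 establishes properties of its matrices. Local linear convergence is proved in Section 4. Section 5 adds a safeguard that gives global convergence and selects the parameters. Section 6 concludes, and the Appendix bounds the cost of the line search.

Our analysis builds on the trace and determinant argument of Powell [19] and Byrd and Nocedal [2]. Guo and Lewis [10] extended that argument to certain non-smooth functions, including the Euclidean norm. Recent work on unmodified BFGS includes Xie's determinant estimates and his convergence and failure results [23], as well as examples of arbitrarily slow linear convergence [24]. The safeguarded methods of [4,5] converge globally, without a rate.

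Several ingredients come from elsewhere. Relaxing the Armijo condition and lengthening secant pairs are devices of noise-tolerant BFGS [20]. The shift of $y$ is due to Li and Fukushima [16]. Geometric schedules go back to Shor [21] and Goffin [9], and Shor's analysis of space dilation also tracks a distance in the current metric. Separate tangential and normal scales are central to [6], and our safeguard uses Kiwiel's aggregation [13].

Among other methods, cutting planes converge linearly on all convex problems [22]. Linear rates for convex piecewise smooth problems appear in [11,17], and superlinear rates in terms of serious steps in [8,18]. The bound in [6], unlike ours, is dimension-free and does not require weak convexity.

## 2. Algorithm description

Consider the problem of minimizing $f:\mathbb R^n\to\mathbb R$. We write $\partial f$ for the Clarke subdifferential and $\|\cdot\|$ for the Euclidean norm. The algorithm has a shift parameter $\rho\ge0$, related to $f$ as follows.

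**Assumption 2.1** *The level sets of $f$ are bounded, and $f+\frac{\rho-\sigma}{2}\|\cdot\|^2$ is convex for some $\sigma\ge0$. If $\rho>0$, then $\sigma>0$.*

Thus $\rho=0$ is allowed whenever $f$ is convex. For a step $s_k=x_{k+1}-x_k$ and arbitrary subgradients $g_k\in\partial f(x_k)$ and $g_{k+1}\in\partial f(x_{k+1})$, let

$$y_k:=g_{k+1}-g_k+\rho s_k .$$

Given a floor $\mu>0$, the line search enforces

$$f(x_k+s_k)+\tfrac\rho2\|s_k\|^2\le f(x_k)+\tfrac12g_k^{\mathrm T}s_k+2\mu, \tag{1a}$$

$$s_k^{\mathrm T}y_k\ge\mu. \tag{1b}$$

The Hessian approximation is then updated by

$$H_{k+1}=H_k-\frac{H_ks_ks_k^{\mathrm T}H_k}{s_k^{\mathrm T}H_ks_k}+\frac{y_ky_k^{\mathrm T}}{s_k^{\mathrm T}y_k}. \tag{2}$$

As is well known [2], this update preserves positive-definiteness and satisfies

$$\det H_{k+1}=\frac{s_k^{\mathrm T}y_k}{s_k^{\mathrm T}H_ks_k}\det H_k. \tag{3}$$

We write $W_k:=H_k^{-1}$. Iterations are grouped into cycles of length $N$, and $\ell_j$ serves as a bound on the objective error at the start of cycle $j$.

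**Algorithm 2.1** BFGS with sampled secant pairs

1. (Initialization): Choose $\rho\ge0$, an integer $N\ge2n$, $\gamma\in(0,\frac1{100}]$, a point $X_0$, $\ell_0>0$ and $H_0\succ0$. Set $j\leftarrow0$.
2. (Start of cycle): Set $x_0\leftarrow X_j$, with $g_0\in\partial f(x_0)$, and $\mu\leftarrow\gamma\ell_j/N$. Perform steps 3–5 for $k=0,\dots,N-1$.
3. (Search direction): If $k<n$, sample $d_k\ne0$ orthogonal to $y_0,\dots,y_{k-1}$, with its sign chosen so that $g_k^{\mathrm T}d_k\le0$. If $k\ge n$, set $d_k\leftarrow-W_kg_k$ (or any non-zero vector if $g_k=0$).
4. (Line search): Find $t_k>0$ such that $s_k=t_kd_k$ satisfies (1). Set $x_{k+1}\leftarrow x_k+s_k$.
5. (Hessian update): Apply (2).
6. (End of cycle): Let $X_{j+1}$ be the first of $x_0,\dots,x_N$ with the least value of $f$. Set $\ell_{j+1}\leftarrow(1-\gamma)\ell_j$, $H_0\leftarrow H_N$ and $j\leftarrow j+1$. Go to step 2.

The linear algebra costs $O(n^2)$ operations per iteration. Our results hold for every choice of sampled directions and subgradients, so no probability is involved.

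To see that step 4 is well posed, define

$$b_k(t):=f(x_k+td_k)-f(x_k)-tg_k^{\mathrm T}d_k+\tfrac\rho2t^2\|d_k\|^2 .$$

By Assumption 2.1 and $g_k^{\mathrm T}d_k\le0$, this function is convex, vanishes at zero and tends to infinity as $t\to\infty$. Writing $b_k:=b_k(t_k)$, convexity also gives

$$\tfrac\sigma2\|s_k\|^2\le b_k\le s_k^{\mathrm T}y_k. \tag{4}$$

Hence there are steps with

$$\mu\le b_k\le2\mu, \tag{5}$$

and all of them satisfy (1). Such a step can be found from function values alone (see the Appendix), so one subgradient per iteration suffices.

With $p_k:=-g_k^{\mathrm T}s_k\ge0$, condition (1a) implies

$$f(x_{k+1})\le f(x_k)-\tfrac12p_k+2\mu\qquad\text{and}\qquad b_k\le\tfrac12p_k+2\mu. \tag{6}$$

## 3. Hessian approximations

Throughout this section we consider a single cycle.

### 3.1 Updates on sampled directions

The first $n$ updates remove all dependence on the matrix with which the cycle began.

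**Lemma 3.1** *With $S:=[s_0\ \cdots\ s_{n-1}]$, we have*

$$H_n=\sum_{i<n}\frac{y_iy_i^{\mathrm T}}{s_i^{\mathrm T}y_i}\qquad\text{and}\qquad\det H_n=\frac{\prod_{i<n}s_i^{\mathrm T}y_i}{(\det S)^2}.$$

*Proof* Let $Y:=[y_0\ \cdots\ y_{n-1}]$. By step 3, $Y^{\mathrm T}S$ is triangular, so $\det Y\det S=\prod_{i<n}s_i^{\mathrm T}y_i>0$.

Let $E_k:=H_k-\sum_{i<k}y_iy_i^{\mathrm T}/s_i^{\mathrm T}y_i$. For $k<n$, we have $H_ks_k=E_ks_k$, and so (2) becomes

$$E_{k+1}=E_k-\frac{E_ks_ks_k^{\mathrm T}E_k}{s_k^{\mathrm T}E_ks_k}.$$

The null space of $E_{k+1}$ therefore contains $s_k$ and the null space of $E_k$. It follows that $E_nS=0$, and hence $E_n=0$. Finally, $\det H_n=(\det Y)^2/\prod_{i<n} s_i^{\mathrm T}y_i$, which gives the second formula. ∎

We shall bound the matrices after a scaling that is unknown to the algorithm.

**Lemma 3.2** *Suppose that a symmetric $T\succ0$ and a number $Q\ge N$ satisfy*

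$$\|T^{-1}s_k\|\le1\quad\text{and}\quad\|Ty_k\|\le Q\mu\qquad\text{for }0\le k<N. \tag{7}$$

*Let $G_k:=TH_kT/\mu$. Then each update increases $\operatorname{tr}G_k$ by at most $Q^2$ and multiplies $\det G_k$ by at least $1/\operatorname{tr}G_k$. Moreover, $\det G_n\ge1$, and $\operatorname{tr}G_k\le Q^3$ for $n\le k\le N$.*

*Proof* The matrices $G_k$ obey (2) with the pairs $\hat s_k=T^{-1}s_k$ and $\hat y_k=Ty_k/\mu$. These satisfy $\|\hat s_k\|\le1$, $\|\hat y_k\|\le Q$ and $\hat s_k^{\mathrm T}\hat y_k\ge1$. The first two claims follow from (2) and (3). Lemma 3.1 applies to the scaled pairs as well. With Hadamard's inequality it gives $\det G_n\ge1$. It also gives $\operatorname{tr}G_n\le nQ^2$, and so $\operatorname{tr}G_k\le NQ^2\le Q^3$ for $k\ge n$. ∎

### 3.2 Updates on quasi-Newton directions

The next inequality replaces the bound on $\|y\|^2/s^{\mathrm T}y$ that is used in the smooth theory.

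**Lemma 3.3** *Let $w\in\mathbb R^n$ and $e_k:=x_k-w$. If $g_k\neq0$ for $n\le k<N$, then*

$$\sum_{k=n}^{N-1}\frac{(g_k^{\mathrm T}e_k)^2}{g_k^{\mathrm T}W_kg_k}\le\frac1\mu\sum_{k=0}^{N-1}(y_k^{\mathrm T}e_{k+1})^2. \tag{8}$$

*Proof* Let $D_k:=e_k^{\mathrm T}H_ke_k$. For $i<n$, step 3 gives $y_i^{\mathrm T}e_n=y_i^{\mathrm T}e_{i+1}$. By Lemma 3.1,

$$D_n=\sum_{i<n}\frac{(y_i^{\mathrm T}e_{i+1})^2}{s_i^{\mathrm T}y_i}.$$

Now let $k\ge n$. The matrix formed by the first two terms in (2) annihilates $s_k$, so its quadratic form has the same value at $e_{k+1}$ as at $e_k$. Since $H_ks_k=-t_kg_k$, we obtain

$$D_{k+1}=D_k-\frac{(g_k^{\mathrm T}e_k)^2}{g_k^{\mathrm T}W_kg_k}+\frac{(y_k^{\mathrm T}e_{k+1})^2}{s_k^{\mathrm T}y_k}.$$

Summing, and using $D_N\ge0$ and (1b), yields (8). ∎

## 4. Local convergence analysis

We make the following assumption about a point $x_*$, with $f_*:=f(x_*)$.

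**Assumption 4.1** *There is a $C^2$ manifold $\mathcal M$ through $x_*$, with tangent space $U$ and normal space $V$ at $x_*$, such that:*

1. *the restriction of $f$ to $\mathcal M$ is $C^2$, and $\partial f$ is continuous at $x_*$ relative to $\mathcal M$;*
2. *$\partial f(x_*)$ is contained in $V$ and contains a neighbourhood of zero in $V$;*
3. *on $\mathcal M$ near $x_*$, $f-f_*$ is at least a positive multiple of $\|x-x_*\|^2$.*

This is partial smoothness in the sense of Lewis [14], together with non-degeneracy and quadratic growth. See [7] for the genericity of such structure in semi-algebraic optimization.

Near $x_*$, the manifold consists of the points $m(u):=x_*+u+\varphi(u)$, where $\varphi:U\to V$ is $C^2$ with $\varphi(0)=0$ and $D\varphi(0)=0$. Let $h(u):=f(m(u))-f_*$. Fix $K\ge1$ such that:

- $f+\frac K2\|\cdot\|^2$ is convex, and $f$ is $K$-Lipschitz near $x_*$;
- $\partial f(x_*)$ contains the ball in $V$ of radius $2/K$ about zero;
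- $\|D^2\varphi\|\le K$ and $K^{-1}I\preceq\nabla^2h\preceq KI$ near zero.

We call $x_*$ *sharp, with condition number $\kappa=L/\alpha$,* if near $x_*$ the function $f$ is $L$-Lipschitz and $f(x)-f_*\ge\alpha\|x-x_*\|$, where $\alpha>0$. Assumption 4.1 then holds with $\mathcal M=\{x_*\}$.

Our main result is as follows. In it, $P_U$ and $P_V$ denote the orthogonal projections, and $N\sigma/\rho^2=\infty$ if $\rho=0$.

**Theorem 4.2** *Let Assumptions 2.1 and 4.1 hold. There are $c\in(0,\frac1{100}]$ and $C\ge1$, depending only on $K$, with the following property. Suppose that $N\ge4n\log Q$, where either*

*(a) $\sigma>0$, $\ \gamma\le c\min\{1,\ \sigma/N,\ N\sigma/\rho^2\}$ and $Q:=(CN/\gamma)^{3/2}$; or*

*(b) $x_*$ is sharp, $\gamma=\frac1{100}$ and $Q:=1200\kappa N$.*

*Then there are $R>0$, $\bar\ell>0$ and $\beta\ge1$ such that every run of Algorithm 2.1 with $\|X_0-x_*\|\le R$ and $f(X_0)-f_*\le\ell_0\le\bar\ell$ has these properties.*

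*(i) $X_j\to x_*$, and $0\le f(X_j)-f_*\le\ell_j=(1-\gamma)^j\ell_0$ for all $j$.*

*(ii) Every matrix of every cycle $j\ge1$ satisfies*
$$\beta^{-1}(P_U+\ell_jP_V)\preceq W_k\preceq\beta(P_U+\ell_jP_V).$$

*In case (a), $R$ and $\bar\ell$ depend only on $f$, $x_*$, $K$ and upper bounds for $\rho/\sigma$ and $1/\sigma$.*

By (ii), exactly $\dim V$ eigenvalues of $W_k$ tend to zero, and they do so at the rate $\ell_j$. The others remain in a compact subset of $(0,\infty)$.

For the proof we take $x_*=0$ and $f_*=0$, and write $\ell$ for $\ell_j$. We say that a cycle *stalls* if $f(x_0)\le\ell$ and $f(x_k)>(1-\gamma)\ell$ for $0\le k\le N$. Since $N\mu=\gamma\ell$, summing (6) over such a cycle gives

$$\sum_kp_k\le6N\mu\qquad\text{and}\qquad\sum_kb_k\le5\gamma\ell. \tag{9}$$

We first show that a cycle cannot stall if all of its linearizations are nearly exact at one better point.

**Lemma 4.3** *Let $Q\ge\max\{N,100\}$, $N\ge4n\log Q$ and $\eta\in[100\gamma,1]$. No stalling cycle satisfies both (7) and the following conditions for some $w\in\mathbb R^n$:*

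$$f(w)\le(1-\eta)\ell, \tag{10a}$$

$$|f(w)-f(x_k)-g_k^{\mathrm T}(w-x_k)|\le\eta\ell/100\quad\text{for }0\le k\le N, \tag{10b}$$

$$\rho^2\max_k\|x_k-w\|^2\sum_k\|s_k\|^2\le N(\eta\ell/100)^2. \tag{10c}$$

*Proof* Suppose otherwise. Let $e_k=x_k-w$, and let $r_k$ be the quantity inside the absolute value in (10b). Then

$$g_k^{\mathrm T}e_k=f(x_k)-f(w)+r_k\ge(\eta-\gamma)\ell-\eta\ell/100\ge0.98\,\eta\ell. \tag{11}$$

In particular, $g_k\ne0$. Using the equality in (11) at $k$ and $k+1$, we find

$$\begin{aligned}y_k^{\mathrm T}e_{k+1}&=g_{k+1}^{\mathrm T}e_{k+1}-g_k^{\mathrm T}e_k-g_k^{\mathrm T}s_k+\rho s_k^{\mathrm T}e_{k+1}\\&=b_k+(r_{k+1}-r_k)+\tfrac\rho2s_k^{\mathrm T}(e_k+e_{k+1}).\end{aligned}$$

Regard the last three terms as vectors indexed by $k$, and note that $N\ge6n$. By (9), the first has Euclidean norm at most $5\gamma\ell\le0.03\sqrt N\eta\ell$. By (10b) and (10c), the other two have norms at most $0.02\sqrt N\eta\ell$ and $0.01\sqrt N\eta\ell$. The right-hand side of (8) is therefore at most $N(0.06\,\eta\ell)^2/\mu$.

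Let $N':=N-n\ge\frac56N$. From (8), (11) and (9),

$$\frac1{N'}\sum_{k=n}^{N-1}\frac1{g_k^{\mathrm T}W_kg_k}\le\frac{1.2\cdot0.06^2}{0.98^2\,\mu}<\frac1{200\mu}\qquad\text{and}\qquad\frac1{N'}\sum_{k=n}^{N-1}p_k\le7.2\mu .$$

For $k\ge n$, we have $s_k^{\mathrm T}H_ks_k=p_k^2/g_k^{\mathrm T}W_kg_k$. Thus (3), (1b) and the arithmetic–geometric mean inequality give

$$\frac{\det H_N}{\det H_n}\ge\prod_{k=n}^{N-1}\frac{\mu\,g_k^{\mathrm T}W_kg_k}{p_k^2}\ge\Big(\frac{200}{7.2^2}\Big)^{N'}>\exp(N')>Q^{3n}.$$

By Lemma 3.2, however, this ratio equals $\det G_N/\det G_n\le Q^{3n}$, a contradiction. ∎

Next we show that points of $\mathcal M$ can serve as $w$. Every $x$ near zero can be written uniquely as $x=m(u)+v$, with $u=P_Ux$ and $v\in V$. Let

$$Z_\ell:=\{x:\|x\|\le R,\ f(x)\le2\ell\}.$$

**Lemma 4.4** *There are $R>0$ and $C_1\ge1$, the latter depending only on $K$, such that*

$$f(x)\ge h(u)+\|v\|/K\qquad\text{for }\|x\|\le R. \tag{12}$$

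*Moreover, for all small $\ell$, $x\in Z_\ell$ and $g\in\partial f(x)$,*

$$\max\{\|u\|^2,\ \|v\|,\ \|P_Vx\|\}\le C_1\ell\qquad\text{and}\qquad\|P_Ug\|\le C_1\sqrt\ell. \tag{13}$$

*If also $w=m(u+a)$, with $a\in U$ and $\|a\|^2\le\ell$, then*

$$\max\big\{\|w-x\|^2,\ |f(w)-f(x)-g^{\mathrm T}(w-x)|\big\}\le C_1\|a\|^2+o(\ell), \tag{14}$$

*uniformly in $x$, $g$ and $a$ as $\ell\to0$.*

*Proof* The constants in $O(\cdot)$ below depend only on $K$. Let $\varsigma(v):=\max_{\xi\in\partial f(0)}\xi^{\mathrm T}v$, so that $\varsigma(v)\ge2\|v\|/K$ on $V$. For each $\xi\in\partial f(m(u))$, weak convexity gives

$$f(x)\ge h(u)+\xi^{\mathrm T}v-\tfrac K2\|v\|^2 .$$

The sets $\partial f(m(u))$ converge to $\partial f(0)$ in the Hausdorff distance as $u\to0$, and $\partial f$ is upper semicontinuous. Hence, as $x\to0$,

$$f(x)\ge h(u)+\varsigma(v)-o(1)\|v\|\qquad\text{and}\qquad g^{\mathrm T}v\le\varsigma(v)+o(1)\|v\|. \tag{15}$$

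The first inequality proves (12) for small $R$. As $h(u)\ge\|u\|^2/(2K)$ and $\|\varphi(u)\|\le\frac K2\|u\|^2$, the first part of (13) follows. In addition, $\|m(u\pm a)-x\|\le2\|a\|+O(\ell)$, which proves the distance bound in (14).

Define $\chi(a):=f(m(u+a))-f(x)-g^{\mathrm T}(m(u+a)-x)$. By weak convexity,

$$\chi(\pm a)\ge-O(\|a\|^2+\ell^2). \tag{16}$$

By (15), $\chi(0)=h(u)-f(x)+g^{\mathrm T}v\le o(\ell)$. The Hessian of $\chi$ has norm at most $K+K^2$, so

$$\chi(a)+\chi(-a)\le2\chi(0)+O(\|a\|^2).$$

Together with (16), this gives $|\chi(a)|\le O(\|a\|^2)+o(\ell)$ and completes (14).

Finally, if $P_Ug\ne0$, take $a=\sqrt\ell\,P_Ug/\|P_Ug\|$. Then $f(w)=O(\ell)$, $f(x)\ge0$ and $\|P_V(w-x)\|=O(\ell)$. Inequality (16) thus yields $\sqrt\ell\,\|P_Ug\|=O(\ell)$. ∎

The last lemma confines the iterates and supplies the scaling.

**Lemma 4.5** *In either case of Theorem 4.2, for a suitable $C$, there is a constant $\tau>0$ such that the following holds for all small $\ell$. If $\|x_0\|\le R$ and $f(x_0)\le\ell$, then all iterates of the cycle lie in $Z_\ell$. Moreover, every step from $x_k$ along $d_k$ that satisfies (1a) also satisfies (7), with*

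$$T:=\tau(\sqrt\ell\,P_U+\ell P_V). \tag{17}$$

*Proof* By (6), $f(x_k)+2\mu\le\ell+2N\mu\le2\ell$ for $k<N$. Suppose that $x_k\in Z_\ell$, and let $x_+=x_k+s$ satisfy (1a).

If $\rho=0$, then $f$ is convex, and (12) shows that its whole level set at $2\ell$ lies in the ball of radius $R$ for small $\ell$. If $\rho>0$, then $f+\frac\rho2\|\cdot-x_k\|^2$ is $\sigma$-strongly convex and has the subgradient $-\rho x_k$ at zero. Therefore

$$2\ell\ge f(x_+)+\tfrac\rho2\|s\|^2\ge-\rho x_k^{\mathrm T}x_++\tfrac\sigma2\|x_+\|^2 .$$

This gives $\|x_+\|\le2(\rho/\sigma)\|x_k\|+2\sqrt{\ell/\sigma}$, which by (13) is at most $R$ for small $\ell$. In both cases $x_+\in Z_\ell$, and the first claim follows by induction.

In case (a), take $\tau=4C_1$ and $\ell\le1$. Then (13) gives $\|T^{-1}s\|\le1$. Since $f(x_+)\ge0$, (6) gives $b_k\le3\ell$ for this step, and so (4) gives $\rho^2\|s\|^2\le6\ell\rho^2/\sigma\le6\ell N/\gamma$. Hence

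$$\|Ty\|\le\tau\ell\big(2C_1+2K+\sqrt{6N/\gamma}\big)\le(CN/\gamma)^{3/2}\mu$$

for some $C$ depending only on $K$.

In case (b), take $\tau=4/\alpha$. Both ends of the step lie within $2\ell/\alpha$ of zero, and $\|y\|\le3L$ for small $\ell$. Thus $\|T^{-1}s\|\le1$ and $\|Ty\|\le12\kappa\ell=Q\mu$. ∎

We can now prove the theorem.

*Proof of Theorem 4.2* By Lemma 4.5, (12) and induction on $j$, part (i) holds if no cycle stalls when $\ell$ is small. Consider a stalling cycle. By Lemmas 4.3 and 4.5, it suffices to verify (10).

*Case (a).* Set

$$\eta:=\frac1{200C_1(2C_1+1)},\qquad c:=10^{-5}\eta^2,\qquad w:=m((1-\eta)u_0),$$

where $u_k:=P_Ux_k$. Then $\gamma\le\eta/100$. Convexity of $h$ near zero and (12) give $f(w)\le(1-\eta)h(u_0)\le(1-\eta)\ell$, which is (10a).

By (4) and (9), $\sum_k\|s_k\|^2\le10\gamma\ell/\sigma$, and so $\|x_k-x_0\|^2\le10N\gamma\ell/\sigma\le10c\ell$. Write $w=m(u_k+a_k)$, with $a_k=(1-\eta)u_0-u_k$. Then

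$$\|a_k\|^2\le2\eta^2C_1\ell+20c\ell\le(2C_1+1)\eta^2\ell=\frac{\eta\ell}{200C_1}.$$

For small $\ell$, (14) now gives (10b) as well as $\|x_k-w\|^2\le\ell$. The left-hand side of (10c) is therefore at most

$$10\gamma\rho^2\ell^2/\sigma\le10cN\ell^2=N(\eta\ell/100)^2 .$$

The parameters have entered the smallness requirements on $\ell$ only through $\rho/\sigma$ and $1/\sigma$, in Lemma 4.5.

*Case (b).* Take $\eta=1$ and $w=0$, so that (10a) holds. Condition (10b) follows from (14) with $a=0$. The left-hand side of (10c) is $O(\ell^4)$, so (10c) also holds for small $\ell$.

It remains to prove (ii). In each cycle, define $G_k$ using (17). Passing to the next cycle multiplies $G_N$ on both sides by $P_U+\sqrt{1-\gamma}\,P_V$. This does not increase the trace, and it multiplies the determinant by at least $Q^{-n}$.

Every matrix of a cycle $j\ge1$ arises from the most recent $G_n$ by at most $N$ updates and at most one such rescaling. By Lemma 3.2, all traces along the way are at most $Q^3+nQ^2\le Q^4$. The determinant is therefore at least $Q^{-4N-n}$. Since $5n\le N$, we conclude that

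$$Q^{-5N}I\preceq G_k\preceq Q^4I. \tag{18}$$

As $W_k=TG_k^{-1}T/\mu$ and $T^2/\mu=(\tau^2N/\gamma)(P_U+\ell P_V)$, part (ii) follows. ∎

Halving $\ell_j$ takes $O(N/\gamma)$ iterations. This leads to the bounds announced in Section 1.

**Corollary 4.6** *Let $f$ be weakly convex with bounded level sets, let Assumption 4.1 hold, and start as in Theorem 4.2. For suitable parameters, the number of subgradient evaluations per halving of the error bound is*

1. *$O(n\log(2n))$, with a constant depending only on $K$;*
2. *$O(n^2\log^2(2n))$ with $\rho=0$ if $f$ is $\sigma$-strongly convex, with a constant depending only on $K$ and $\sigma$;*
3. *$O(n\log(2n\kappa))$ if $x_*$ is sharp, with an absolute constant, and with $\rho=0$ if $f$ is convex.*

*If $f(x)=f_*+|x-x_*|$ for some norm $|\cdot|$, then $O(n\log(2n))$ evaluations suffice, with an absolute constant and $\rho=0$, for every $X_0$ and every positive $\ell_0\ge f(X_0)-f_*$.*

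*Proof* For (1), use case (a) with $\rho=N\ge2K$, $\sigma=N/2$ and $\gamma=c/2$. For (2), use case (a) with $\rho=0$ and $\gamma=c\min\{1,\sigma/N\}$. In both cases some $N=O(n\log(2n))$ satisfies $N\ge4n\log Q$. Statement (3) is case (b).

For a norm, take $\gamma=\frac1{100}$, $\eta=1$ and $w=x_*$. Every linearization is exact at $w$, so (10) holds for all $\ell$. John's theorem [12] provides a symmetric $A\succ0$ with $\|A^{-1}v\|\le|v|\le\sqrt n\|A^{-1}v\|$ for all $v$. All iterates satisfy $|x_k-x_*|\le2\ell$, so (7) holds with $T=4\ell A$ and $Q=800\sqrt nN$. By Lemma 4.3, no cycle stalls once $N\ge4n\log Q$. ∎

When $\rho=0$, the rules of Algorithm 2.1 are invariant under invertible linear changes of variables. The constants $K$, $\sigma$ and $\kappa$ may then be measured in the most favourable coordinates.

## 5. Global convergence analysis

Theorem 4.2 requires a good starting point and parameters that depend on $K$. We now remove both requirements. Suppose only that $f$ has bounded level sets and that $f+\frac{\rho_0}2\|\cdot\|^2$ is convex for a known $\rho_0\ge0$. The parameters are determined by a positive integer $\nu$ through

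$$N=2n\nu,\qquad\gamma=\frac1{100\nu},\qquad\rho=N+2\rho_0,\qquad\sigma=N+\rho_0. \tag{19}$$

For an *anchor* $\bar x$, define

$$\Phi(z):=f(z)+\tfrac{\rho_0+1}2\|z-\bar x\|^2\qquad\text{and}\qquad\Gamma(\bar x):=f(\bar x)-\min\Phi .$$

The function $\Phi$ is 1-strongly convex. The function $\Gamma$ is continuous and non-negative, and it vanishes exactly at the stationary points of $f$. Each $\xi\in\partial\Phi(z)$ gives a minorant

$$q_z(\cdot):=\Phi(z)+\xi^{\mathrm T}(\cdot-z)+\tfrac12\|\cdot-z\|^2\le\Phi .$$

**Algorithm 5.1** Safeguarded method

1. (Initialization): Choose $X$, $\ell>0$, $H_0\succ0$ and $\nu$. Set $\bar x\leftarrow X$ and $\psi\leftarrow q_{\bar x}$.
2. (BFGS cycle): Update $X$, $\ell$ and $H_0$ by one cycle of Algorithm 2.1, using the parameters (19) and steps that satisfy (5).
3. (Trial point): Set $z\leftarrow\arg\min\psi$ and $\pi\leftarrow f(\bar x)-\psi(z)$.
4. (Aggregation): If $f(\bar x)-\min\{f(z),f(X)\}<\pi/2$, replace $\psi$ by a convex combination of $\psi$ and $q_z$ with the largest minimum value, and go to step 2.
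5. (Reset): If $f(z)<f(X)-\ell$, set $\delta\leftarrow f(\bar x)-f(z)$, $X\leftarrow z$, $\ell\leftarrow\sqrt\delta$ and $\nu\leftarrow\lceil\log(3+1/\delta)\rceil$.
6. (New anchor): Set $\bar x\leftarrow X$ and $\psi\leftarrow q_{\bar x}$. Go to step 2.

Steps 3–6 require $O(1)$ evaluations and $O(n)$ operations. We write $X_j$, $\ell_j$ and $\nu_j$ for the values at the start of cycle $j$.

**Theorem 5.1** *Every cluster point of $\{X_j\}$ is stationary for $f$. If some cluster point $x_*$ satisfies Assumption 4.1, then only finitely many resets occur, and $X_j\to x_*$ R-linearly with respect to the number of subgradient evaluations.*

*Proof* Since $\psi\le\Phi$ is a quadratic with Hessian $I$, in step 3 we have

$$\pi\ge\Gamma(\bar x)\qquad\text{and}\qquad\pi\ge\tfrac12\|z-\bar x\|^2. \tag{20}$$

*Case 1.* Suppose that step 6 is reached finitely often, and consider the last anchor. Whenever the test in step 4 holds, we have $q_z(z)-\psi(z)>\pi/2$. Giving $q_z$ the weight $\theta\in[0,1]$ thus raises the minimum of $\psi$ by at least $\theta\pi/2-\theta^2\|\xi\|^2/2$. It follows that $\pi$ is non-increasing, that $z$ and $\xi$ are bounded by (20), and hence that $\pi\to0$.

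Consequently $\Gamma(\bar x)=0$. The test in step 4 also shows that $f(X)$ never falls below $f(\bar x)$, so $X=\bar x$ from then on. All claims hold in this case.

*Case 2.* Suppose that there are infinitely many anchors $\bar x_i$. The values $f(X_j)$ are non-increasing and bounded below, so $\delta_i:=f(\bar x_i)-f(\bar x_{i+1})\to0$. A reset has $\delta=\delta_i$, and between resets $\nu$ is constant while $\ell$ decreases geometrically. Hence $\nu_j\ell_j\to0$.

When $\bar x_i$ is replaced, steps 4 and 5 give $\pi\le2(\delta_i+\ell)$, which tends to zero. By (20), both $\Gamma(\bar x_i)$ and the distance from $\bar x_i$ to the last trial point tend to zero.

By (4), (5) and $\sigma\ge N$, a cycle moves $X$ by at most $N\sqrt{4\mu/\sigma}\le2\sqrt{\gamma\ell}$. The total movement from cycle $j$ until the next reset is therefore at most

$$\frac{2\sqrt{\gamma\ell_j}}{1-\sqrt{1-\gamma}}\le40\sqrt{\nu_j\ell_j}. \tag{21}$$

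Thus the distance from $X_j$ to its anchor tends to zero, and so does $\|X_{j+1}-X_j\|$. By continuity of $\Gamma$, every cluster point is stationary.

Now let a cluster point $x_*$ satisfy Assumption 4.1. Then $f(X_j)$ decreases to $f_*$. By (12), $f-f_*$ is bounded away from zero on the shell $R/2\le\|x-x_*\|\le R$. The sequence eventually cannot cross this shell, and so $X_j\to x_*$ by (12).

Suppose that infinitely many resets occur. Consider a late one, and let $\Delta:=f(\bar x)-f_*>0$. Apply Lemma 4.4 at $\bar x$, with $\ell=\Delta$ and $w=m((1-\theta)u)$ for a small fixed $\theta>0$. This gives

$$f(w)\le f(\bar x)-\theta\Delta\qquad\text{and}\qquad\|w-\bar x\|^2\le C_1^2\theta^2\Delta+o(\Delta).$$

If $\theta$ is small enough, then $\Gamma(\bar x)\ge\theta\Delta/2$ at all late resets. Hence $\delta\ge\pi/2\ge\theta\Delta/4$, and the new value $\ell=\sqrt\delta$ is at least $\Delta\ge f(z)-f_*$.

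Along the resets, $\ell\to0$ and $\nu\to\infty$. For large $\nu$, the parameters (19) satisfy the hypotheses of Theorem 4.2(a), with $\rho/\sigma\le2$ and $\sigma\ge1$. After a sufficiently late reset, that theorem gives $f(X)-\ell\le f_*$ at every test up to and including the next reset. That reset would produce an iterate with value below $f_*$, which is impossible.

Therefore $\nu$ is eventually constant and $\ell_j$ eventually decreases geometrically. By (21), $\|X_j-x_*\|\le40\sqrt{\nu\ell_j}$ for large $j$. Each of these cycles uses a bounded number of subgradients. ∎

The rate in Theorem 5.1 depends on the final value of $\nu$, and hence on the run. The explicit bounds of Corollary 4.6 are for Algorithm 2.1.

## 6. Conclusion

A floor on $s^{\mathrm T}y$ and periodic updates along sampled conjugate directions, together with a shift of $y$ where required, make BFGS locally linearly convergent at non-degenerate partly smooth minimizers of weakly convex functions with quadratic growth. The argument needs no continuity of the gradient. It uses instead that all linearizations met in a cycle without progress are nearly exact at one better point of the active manifold, which forces the determinant to grow faster than the trace permits. The resulting matrices violate the uniform bounds assumed in [3] whenever the minimizer is a point of non-differentiability, and they separate the smooth and non-smooth directions as observed in [15].

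We have not optimized the constants or tested the method numerically. It remains open whether the sampled steps can be omitted, whether the shift can be dropped for general convex functions, and whether non-degeneracy is necessary.

## Appendix: Line search

The steplengths satisfying (5) form an interval $[t',t'']$, and one value of $b_k(t)$ shows whether $t$ lies below, inside or above it. Start from $\bar t:=(\mu/d_k^{\mathrm T}H_kd_k)^{1/2}$. Try $\bar t\,2^{\pm2^i}$ for $i=0,1,\dots$, with the appropriate sign, until the interval is hit or bracketed. Then bisect in $\log t$. The procedure terminates because $0<t'<t''<\infty$.

**Lemma A.1** *In the setting of Theorem 4.2, this procedure uses $O(\log Q)$ function values in each iteration of each cycle $j\ge1$, with an absolute constant.*

*Proof* By Lemma 4.5, every $s=td_k$ with $t\in[t',t'']$ satisfies (7). Together with (1b), this gives $1/Q\le\|T^{-1}s\|\le1$ and $s^{\mathrm T}y\le Q\mu$. By (18),

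$$Q^{-2}\le\|T^{-1}\bar td_k\|\le Q^{5N/2}.$$

Hence $|\log(t/\bar t)|\le3N\log Q$ on $[t',t'']$. A bracket of logarithmic length $O(N\log Q)$ is therefore found in $O(\log(N\log Q))$ trials.

For the pair $(s,y)$ at $t''$, convexity of $b_k$ gives

$$\mu=b_k(t'')-b_k(t')\le(1-t'/t'')\,s^{\mathrm T}y\le(1-t'/t'')\,Q\mu .$$

Thus $\log(t''/t')\ge1/Q$, and bisection ends after $O(\log(NQ\log Q))$ further trials. Since $N\le Q$, the total is $O(\log Q)$. ∎

With this line search, the convergence in Theorem 4.2 is therefore linear in the total number of function and subgradient evaluations.
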